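# Probabilistic Lipschitzness Characterizes Multi-task Nearest Neighbor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning one looks for a single kernel under which Nearest Neighbor learns many tasks quickly. Probabilistic Lipschitzness (PL) is known to be sufficient for this when the kernel has small covering numbers. We prove a converse for tasks that share a marginal distribution. For every metric and every $a\in(0,1)$ there is one uniformly distributed real-valued feature, chosen without labels, with the following property. *Every* labeling that Nearest Neighbor learns at rate $n^{-a}$ in the metric satisfies pairwise PL of order $\lambda^{1+a}$ on the feature, and is learned at the same rate on the line. The loss is a constant factor that does not depend on the dimension, the marginal or the number of tasks. This characterizes the families of tasks that admit a common representation with a given polynomial rate. The proof combines network flows with the solution of the Kadison–Singer problem.

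## 1. Introduction

A learner that faces many classification problems on the same data usually builds one representation and reuses it. When the predictor is Nearest Neighbor, the representation determines even the exponent of the learning curve. It is therefore natural to ask which families of tasks have a good common representation, and what it looks like.

Pentina and Ben-David (2018) proposed to score a kernel by PL-Pairwise, the probability that two random points are close and have different labels. They showed that this score can be estimated from many small training sets and that it bounds the error of Nearest Neighbor. Their bound involves a covering number, which they assumed to behave in the same way for all candidate kernels. It is also only a sufficient condition: a kernel can work well while having enormous covering numbers. This leaves open how much is lost by considering only the representations that PL can certify.

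We show that, for a common marginal and rates $n^{-a}$ with $0<a<1$, only a constant factor is lost. Let $\mathcal A$ be any rule that selects a training point without looking at the labels and copies its label. We construct a real-valued feature $\xi$ such that the expected error of Nearest Neighbor on $\xi$ satisfies

$$\sup_n n^a\,\mathrm{er}_n(\xi,l)\le C_a\,\sup_n n^a\,\mathrm{er}_n(\mathcal A,l)\qquad\text{for all labelings } l,$$

and PL-Pairwise on $\xi$ certifies this rate (Theorems 4 and 6). For one known task this is trivial, since one can sort the points by label. The content of the result is that a single feature serves all labelings at once, with no geometric assumption and no logarithmic loss.

It follows that a family of tasks is learnable at rate $n^{-a}$ under some kernel if and only if it satisfies PL-Pairwise of order $\lambda^{1+a}$ on a uniform feature. Both conditions are also equivalent to an explicit property of the tasks (Theorem 7). In particular, every family of finite VC dimension has such a feature for some $a>0$.

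**Related work.** PL was introduced by Urner et al. (2011) and used in active learning by Urner et al. (2013) and Kpotufe et al. (2015). Chaudhuri and Dasgupta (2014) and Ashlagi et al. (2021) give refined distribution-dependent guarantees for a given metric. For a given distribution over tasks, Baxter and Bartlett (1997) showed that the probability of separating two points is the best distance for the average Nearest Neighbor error. This distance appears in Theorem 7. Limits that hold for all representations were proved by Ben-David et al. (2002) for linear classifiers, and by Laurent et al. (2022) for Nearest Neighbor in a specific data model.

Replacing a space by a linear order is an old idea. Space-filling curves do this in low dimension (Platzman and Bartholdi, 1989), and a priori tours do it on average for one metric (Shmoys and Talwar, 2008). Paths with low crossing number do it for set systems with polynomial dual shatter function (Chazelle and Welzl, 1989; Haussler, 1995). The labelings in our theorem generally have infinite VC dimension.

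The closest result in spirit is the strong thin tree theorem (OpenAI, 2026), in which one spanning tree is good for all cuts of a graph. It controls adjacent vertices, whereas we must control an order at every scale, and we do not use it. From earlier work on thin trees we borrow two ideas: applying the theorem of Marcus et al. (2015) to graphs (Harvey and Olver, 2014), and adding edges to lower effective resistances (Anari and Oveis Gharan, 2015).

## 2. Probabilistic Lipschitzness

Let $D$ be a probability distribution on a standard Borel space $\mathcal X$. All tasks have marginal $D$, so a task is a measurable labeling $l:\mathcal X\to\{0,1\}$.

**Definition 1 (Neighbor rule)** *A neighbor rule $\mathcal A$ receives a test point $x$ and training points $x_1,\dots,x_n$. It selects an index $I$, possibly at random but without seeing labels, and predicts $l(x_I)$. For points drawn independently from $D$, its error is*

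$$\mathrm{er}_n(\mathcal A,l)=\Pr[l(x)\ne l(x_I)].$$

This includes Nearest Neighbor for any kernel, metric or asymmetric similarity, which may change with $n$. It also includes sampling an index from attention weights computed on the inputs.

As is customary for breaking ties, each example carries its own independent tag $u$, uniform on $[0,1]$.

**Definition 2 (Uniform feature)** *A uniform feature is a measurable map $\xi:\mathcal X\times[0,1]\to[0,1]$ such that $\xi(x,u)$ is uniformly distributed. We write $\mathrm{er}_n(\xi,l)$ for the error of Nearest Neighbor on the values of $\xi$.*

A uniform feature defines a rank-one kernel whose covering number at scale $\lambda$ is at most $\lceil1/\lambda\rceil$.

**Definition 3 (PL-Pairwise; Pentina and Ben-David, 2018)** *For two independent examples with feature values $\xi$ and $\xi'$, let*

$$\Phi_l(\lambda,\xi)=\Pr\big[l(x)\ne l(x')\ \text{and}\ |\xi-\xi'|<\lambda\big].$$

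The multi-task version is the average of $\Phi_l$ over the tasks.

## 3. Constructing a universal feature

Fix $\theta\in(0,1/2)$ and put $w(t)=\min\{t^\theta,t^{1-\theta}\}$. Note that

$$w(st)\le s^{1-\theta}w(t)\qquad\text{for } s\ge1. \tag{1}$$

The letter $C$ denotes constants that depend only on $\theta$ and may change from line to line.

**Theorem 4** *For every $D$ and every neighbor rule $\mathcal A$ there is a uniform feature $\xi$ such that, simultaneously for all labelings $l$ and all $\lambda\in(0,1]$,*

$$\Phi_l(\lambda,\xi)\le C\lambda\sum_{i\ge0}w(2^i\lambda)\,\mathrm{er}_{2^i}(\mathcal A,l). \tag{2}$$

*If $D$ has no atoms, then for every $\delta>0$ there is a uniform feature that ignores the tag and satisfies (2) with $\delta$ added to the right-hand side.*

Suppose that $\mathrm{er}_n(\mathcal A,l)\le Bn^{-a}$ for all $n$, where $\theta<a<1-\theta$. Splitting the sum at $2^i\lambda=1$ gives two geometric series, so

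$$\Phi_l(\lambda,\xi)\le C_{a,\theta}\,B\,\lambda^{1+a}. \tag{3}$$

Since (2) is linear, the same implication holds for averages over tasks.

We need some notation for the proof. A *transition density* is a function $p(x,y)\ge0$ with $\int p(x,y)\,dD(y)=1$. A sequence $p_0,p_1,\dots$ of transition densities is *admissible* if

$$p_i\le2^i\qquad\text{and}\qquad\int p_i(x,y)\,dD(x)\le2 .$$

In particular $p_0=1$. For real-valued $f$ define

$$e_i(f)=\iint p_i(x,y)\,(f(x)-f(y))^2\,dD(x)\,dD(y),\qquad \mathcal E_j(f)=\sum_{i=0}^j2^{-(1-\theta)(j-i)}e_i(f).$$

For a finite partition $Q$, let $\mathrm{imp}_Q(l)$ be the probability that $l(x)$ differs from the majority label of the cell of $x$. The core of the argument is the following lemma, proved in Appendix B.

**Lemma 5** *There are $\eta>0$ and $C_0$, depending only on $\theta$, for which the following holds. Let $n=2^j$, and let $p_0,\dots,p_j$ be admissible on a finite probability space whose points have masses in $(0,\eta/n]$. Then there is a partition $Q$ with all cell masses in $[1/(8n),C_0/n]$ such that*

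$$\mathrm{imp}_Q(l)\le C_0\,\mathcal E_j(l)\qquad\text{for every labeling } l.$$

It is essential that $C_0$ does not depend on how many points are merged into a cell.

**Proof of Theorem 4** In Steps 1–4 we assume that $D$ has no atoms and fix $\delta>0$.

**Step 1. An admissible sequence.** By a union bound over the index $I$, the pair $(x,x_I)$ has a density $p\le n$ with respect to $D\otimes D$. These transition densities are all that we use about $\mathcal A$.

Put $q(y)=\int p(x,y)\,dD(x)$ and

$$p'(x,x')=\frac{p(x,x')}{1+q(x')}+\int\frac{p(x,y)\,p(x',y)}{1+q(y)}\,dD(y).$$

This describes a move from $x$ to $y$ according to $p$. With probability $q(y)/(1+q(y))$, it is followed by a move to a fresh draw from the conditional law of $x$ given $y$. So $p'$ is a transition density, and it changes the label with probability at most $2\,\mathrm{er}_n(\mathcal A,l)$. Each of its two terms is at most $n$ and has integral at most $1$ over $x$.

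Let $p_0=1$, and for $i\ge1$ let $p_i$ be the density $p'$ for $n=2^{i-1}$. This sequence is admissible. By (1),

$$W(\lambda):=\sum_{i\ge0}w(2^i\lambda)\,e_i(l)\le5\sum_{i\ge0}w(2^i\lambda)\,\mathrm{er}_{2^i}(\mathcal A,l). \tag{4}$$

**Step 2. Nested partitions.** Put $C_1=1+11C_0$. Fix $R=2^r\ge2$, depending only on $\theta$, with $R\ge C_0/\eta$ and $R^\theta\ge C_1$. Choose $L\ge0$ with $R^{-L}\le\delta/2$, and let $\delta'>0$ be small.

Take a finite partition $Q_{L+1}$ with cell masses in $(0,\eta R^{-L}]$, so fine that averaging $p_{(L+1)r}$ over products of cells changes it by at most $\delta'$ in $L^1$. Under the averaged density, $x$ and $y$ are independent draws from their respective cells, so their labels differ with probability at least $\mathrm{imp}_{Q_{L+1}}(l)$. Writing $I_k=\mathrm{imp}_{Q_k}(l)$, we obtain

$$I_{L+1}\le\mathcal E_{(L+1)r}(l)+\delta'. \tag{5}$$

For $k=L,\dots,0$, treat the cells of $Q_{k+1}$ as points and average each $p_i$ over products of cells. This preserves admissibility. Lemma 5 with $j=kr$ gives a coarser partition $Q_k$ with masses in $[R^{-k}/8,\,C_0R^{-k}]$. Because $R\ge C_0/\eta$, the lemma applies again at the next level. None of these partitions depends on $l$.

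**Step 3. Bounding the impurities.** Let $g_k$ be the majority version of $l$ on $Q_k$. Under $p_i$ the first point has law $D$ and the second has law at most $2D$. Hence $e_i(g_{k+1})\le e_i(l)+3I_{k+1}$, and therefore $\mathcal E_{kr}(g_{k+1})\le\mathcal E_{kr}(l)+11I_{k+1}$. Applying the guarantee of Lemma 5 to $g_{k+1}$ gives

$$I_k\le I_{k+1}+\mathrm{imp}_{Q_k}(g_{k+1})\le C_1\big(\mathcal E_{kr}(l)+I_{k+1}\big).$$

We iterate this inequality and use (5). With $\delta''=R^{L+1}\delta'$,

$$I_k\le C_1\sum_{h\ge k}R^{\theta(h-k)}\mathcal E_{hr}(l)+\delta''.$$

The coefficient of $e_i(l)$ in the last sum is at most

$$\sum_{j\ge\max(i,kr)}2^{\theta(j-kr)}\,2^{-(1-\theta)(j-i)}.$$

This series has first term $w(2^iR^{-k})$ and ratio $2^{2\theta-1}<1$. Thus

$$I_k\le C\,W(R^{-k})+\delta''. \tag{6}$$

Let $Q_{-1}=\{\mathcal X\}$. Then (6) also holds for $k=-1$, because $I_{-1}\le e_0(l)\le W(R)$.

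**Step 4. The line.** Assign to every cell of $Q_{-1},\dots,Q_L$ a subinterval of $[0,1]$ whose length is its mass, respecting the nesting. Since $D$ has no atoms, each cell of $Q_L$ can be mapped to the uniform distribution on its interval. This defines $\xi$.

Each $g_k$ is now a step function on $[0,1]$. Let $J_k$ be its number of jumps. The functions $g_k$ and $g_{k-1}$ differ on at most $8R^k(I_k+I_{k-1})$ cells of $Q_k$, and each such cell adds at most two jumps. Since $J_{-1}=0$, inequalities (6) and (1) give

$$J_k\le C\sum_{h=-1}^kR^hI_h\le CR^k\Big(W(R^{-k})\sum_{h\le k}R^{-\theta(k-h)}+\delta''\Big)\le CR^k\big(W(R^{-k})+\delta''\big).$$

Let $R^{-k-1}<\lambda\le R^{-k}$ with $0\le k\le L$. A close pair with different labels either contains a point where $l\ne g_k$ or straddles a jump of $g_k$. Consequently

$$\Phi_l(\lambda,\xi)\le4\lambda I_k+\lambda^2J_k\le C\lambda W(\lambda)+C\delta''.$$

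For smaller $\lambda$ we have $\Phi_l(\lambda,\xi)\le2\lambda\le\delta$. Choosing $\delta'$ small enough and using (4) proves the second statement of the theorem.

**Step 5. Removing $\delta$.** For arbitrary $D$, apply Steps 1–4 to the atomless space $\mathcal X\times[0,1]$ with $\delta=1/N$. Let $\xi_N$ be the resulting feature and $\gamma_N$ the law of $(x,\xi_N(x,u))$.

Give $\mathcal X$ a compatible Polish topology. All $\gamma_N$ have the same two marginals, so a subsequence converges weakly to a law $\gamma$ with these marginals. By $L^1$ approximation with bounded continuous functions, $\int f(x)g(t)\,d\gamma_N\to\int f(x)g(t)\,d\gamma$ along this subsequence for all bounded measurable $f$ and $g$.

Realize $\gamma$ as the law of $(x,\xi(x,u))$, using conditional quantile functions. The indicator of $|t-t'|<\lambda$ is an $L^1$ limit of finite sums of products $g(t)g'(t')$. Hence $\Phi_l(\lambda,\xi_N)\to\Phi_l(\lambda,\xi)$ along the subsequence for every $l$ and $\lambda$, which proves (2). ■

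## 4. Application to Nearest Neighbor

For uniform features, PL-Pairwise bounds the error without a loss in the exponent. Let $t=|\xi-\xi'|$. A training point at distance $t$ from the test point can be nearest only if no other training point lies between them. Therefore

$$\mathrm{er}_n(\xi,l)\le\psi_n(\xi,l):=n\,\mathbf E\big[[\![l(x)\ne l(x')]\!]\,(1-t)^{n-1}\big]\le n\sum_{s=1}^ne^{2-s}\,\Phi_l(s/n,\xi). \tag{7}$$

The last step splits the expectation according to $(s-1)/n\le t<s/n$. Since $\sum_{s\ge1}s^2e^{2-s}<15$, combining (7) with (1) and (2) gives the following result.

**Theorem 6** *The feature of Theorem 4 satisfies, for all $l$ and $n$,*

$$\mathrm{er}_n(\xi,l)\le\psi_n(\xi,l)\le C\sum_{i\ge0}w(2^i/n)\,\mathrm{er}_{2^i}(\mathcal A,l).$$

We can now say which families of tasks have a good common representation (the proof is in Appendix C.1).

**Theorem 7** *Let $\mathcal F$ be any family of labelings and let $0<a<1$. The following statements are equivalent, with constants $B$ that differ by factors depending only on $a$.*

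1. *Some neighbor rule has $\mathrm{er}_n(\mathcal A,l)\le Bn^{-a}$ for all $n$ and all $l\in\mathcal F$.*
2. *For all $n$ and all finite lists $l_1,\dots,l_T\in\mathcal F$, with repetitions allowed,*
$$\mathbf E\min_{i\le n}\rho(x,x_i)\le Bn^{-a},\qquad\text{where}\quad\rho(x,x')=\frac1T\sum_{t=1}^T[\![l_t(x)\ne l_t(x')]\!].$$
3. *Some uniform feature has $\Phi_l(\lambda,\xi)\le B\lambda^{1+a}$ for all $\lambda\in(0,1]$ and all $l\in\mathcal F$.*
4. *Some uniform feature has $\mathrm{er}_n(\xi,l)\le Bn^{-a}$ for all $n$ and all $l\in\mathcal F$.*

**Polynomial Lipschitzness** For a kernel with covering numbers $\lambda^{-d}$ and PL-Pairwise $\lambda^m$, where $m>d$, Theorem 6 of Pentina and Ben-David (2018) gives the rate $n^{-(m-d)/(m+d)}$. This exponent lies in $(0,1)$, so every such guarantee is matched by a uniform feature. Under statement 3 their bound gives $n^{-a/(2+a)}$, whereas (7) gives $n^{-a}$.

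**Families of finite VC dimension** For these families, polynomial PL holds automatically once the feature is chosen well (the proof is in Appendix C.2).

**Corollary 8** *Suppose that any $T$ members of $\mathcal F$ split $\mathcal X$ into at most $cT^d$ classes, where $d>1$. Then for every $D$ there is a uniform feature with $\Phi_l(\lambda,\xi)\le C_{c,d}\,\lambda^{1+1/d}$ for all $l\in\mathcal F$ and $\lambda\in(0,1]$. Every family of finite VC dimension satisfies the assumption for some $c$ and $d$.*

The next theorem shows that the range of exponents and the pairwise form of PL are both needed (the proof is in Appendix C.3). Recall that PL-Unary at scale $\lambda$ is the mass of the points that have a positive mass of the opposite label within distance $\lambda$.

**Theorem 9** *Let $D$ be uniform on $[0,1]$.*

1. *For $a=1$, some family satisfies statement 1 of Theorem 7 but not statement 3.*
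2. *For $0<a<1$, some family satisfies statement 3 and has the following property. For every metric and every $\lambda$ such that finitely many measurable sets of diameter less than $\lambda$ cover the domain, some task in the family has PL-Unary equal to $1$ at scale $\lambda$.*

### 4.1. Selecting a kernel for Nearest Neighbor

Let $\mathcal K$ be a finite family of kernels with arbitrary covering numbers, and assume that $D$ is known. Before seeing any labels, replace each $K\in\mathcal K$ by the feature $\xi_K$ of Theorem 4.

Suppose that $T$ tasks are drawn independently from some distribution and that each provides two labeled examples. Let $\hat\xi$ be the feature that minimizes the empirical version of $\mathbf E_l\,\psi_n(\xi_K,l)$. This is an average of $T$ independent terms in $[0,n]$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$,

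$$\mathbf E_l\,\psi_n(\hat\xi,l)\le4\min_K\mathbf E_l\,\psi_n(\xi_K,l)+O\Big(\frac{n\log(2|\mathcal K|/\delta)}T\Big).$$

Suppose that some kernel has average error at most $Bm^{-a}$ at every sample size $m$, where $\theta<a<1-\theta$. By Theorem 6, the expected error on a new task with $n$ examples is

$$O_{a,\theta}\Big(Bn^{-a}+\frac{n\log(2|\mathcal K|/\delta)}T\Big).$$

Selection by pairwise scores thus recovers the rate of the best kernel, with no assumption on covering numbers.

## 5. Application to clustering and noisy labels

Cluster-based active learning needs a hierarchical partition with few, nearly pure cells (Urner et al., 2013; Kpotufe et al., 2015). The dyadic intervals of $\xi$ provide one, with tree-growth rate $1$. A cell of length $\lambda=2^{-k}$ with class masses $\alpha$ and $\beta$ has impurity at most $2\alpha\beta/\lambda$. The total impurity at level $k$ is therefore at most $\Phi_l(\lambda,\xi)/\lambda$. By (3), this is $O(B2^{-ka})$ for every task that the original kernel learns at rate $Bn^{-a}$.

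The same feature handles noisy labels. For a regression function $f:\mathcal X\to[0,1]$, apply (2) to the labelings $[\![f>\tau]\!]$ and integrate over $\tau$. This replaces each disagreement indicator by an absolute difference of values of $f$.

Suppose that $\mathbf E|f(x)-f(x_I)|\le Bn^{-a}$ for all $n$. A histogram on $\xi$ with bins of width $\lambda$ then has $L^1$ approximation error $O(B\lambda^a)$ and the usual estimation error $O((n\lambda)^{-1/2})$. Balancing the two gives the rate $n^{-a/(2a+1)}$.

## 6. Conclusion

For tasks with a common marginal, PL-Pairwise on a uniform feature is necessary and sufficient for a Nearest Neighbor rate $n^{-a}$, $0<a<1$, under the best representation. One real coordinate achieves such a rate whenever any kernel does, for all tasks simultaneously.

The characterization does not cover unrelated task-specific marginals or majority votes over many neighbors. The construction is existential, and it need not preserve the pseudodimension of an infinite kernel family. Computing the feature efficiently from unlabeled data is the natural next problem.

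## References

N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, 2015.

Y. Ashlagi, L.-A. Gottlieb, and A. Kontorovich. Functions with average smoothness: structure, algorithms, and learning. In *COLT*, 2021.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

J. Baxter and P. Bartlett. The canonical distortion measure in feature space and 1-NN classification. In *NIPS*, 1997.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.

P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255, 2018.

K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *NIPS*, 2014.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

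N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

S. Kpotufe, R. Urner, and S. Ben-David. Hierarchical label queries with data-dependent partitions. In *COLT*, 2015.

T. Laurent, J. von Brecht, and X. Bresson. Long-tailed learning requires feature learning. arXiv:2205.14553, 2022.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proceedings of the AMS*, 2016.

OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, 2026.

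A. Pentina and S. Ben-David. Multi-task kernel learning based on probabilistic Lipschitzness. In *ALT*, 2018.

L. Platzman and J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, 1989.

D. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *IPCO*, 2008.

R. Urner, S. Shalev-Shwartz, and S. Ben-David. Access to unlabeled data can speed up prediction time. In *ICML*, 2011.

R. Urner, S. Wulff, and S. Ben-David. PLAL: Cluster-based active learning. In *COLT*, 2013.

## Appendix A. Supplementary results

We use the following form of the Kadison–Singer theorem. It builds on Marcus et al. (2015) and on its higher-rank extensions by Cohen, Bownik and Brändén (2018).

**Theorem 10 (Theorem 1.5 in Bownik, 2024)** *Let $M_i$ be finitely many positive semidefinite matrices with $M=\sum_iM_i\preceq I$ and $\operatorname{tr}M_i\le\epsilon$. For every partition of the indices into pairs there is a set $J$, containing one index from each pair, such that $\|\sum_{i\in J}M_i-M/2\|\le2\sqrt\epsilon+\epsilon$.*

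Let $G$ be a positive definite quadratic form on a finite-dimensional space. Write $\operatorname{tr}_GY$ for the trace of a form $Y$ in a $G$-orthonormal basis. If $Y$ is the square of a linear functional, then $\operatorname{tr}_GY=\sup_{f\ne0}Y(f)/G(f)$.

The next lemma follows by repeated halving, as in Nitzan et al. (2016) and Bownik (2024).

**Lemma 11** *Let $Y_1,\dots,Y_m$ be independent random positive semidefinite forms, each with finitely many values. Assume that $\sum_s\mathbf EY_s\le G$ and that $\operatorname{tr}_GY_s\le10^{-4}$ always. Then some outcome satisfies*

$$\Big|\sum_sY_s(f)-\sum_s\mathbf EY_s(f)\Big|\le G(f)/4\qquad\text{for all } f.$$

**Proof** Take $G=I$ and $\epsilon=10^{-4}$. Approximate the probabilities by dyadic rationals, changing the total mean by at most $0.01$ in norm. Each $Y_s$ is then uniform on a list, and all lists have the same length, a power of two.

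Suppose the lists have length $2^t$ and the sum of their averages is at most $2I$. Pair the entries within each list, scale them by $2^{-t-1}$, and apply Theorem 10. This halves every list and changes the sum of the averages by at most $12\sqrt{\epsilon2^{-t-1}}$. These changes add up to less than $0.21$ over all $t\ge1$. So the bound $2I$ persists until one entry is left in each list, and the total change is less than $1/4$. ■

Two such requirements can be met by the same outcome. Apply the lemma to the direct sum of the forms, whose trace is the sum of the two traces.

## Appendix B. Proof of Lemma 5

Let $(V,\mu)$ be the finite space. Write $\mu(f)$ for the mean of $f$ and $\|f\|^2=\mu(f^2)$. Put $p=p_j$, $\mathcal E=\mathcal E_j$ and $Pf(x)=\sum_y\mu(y)p(x,y)f(y)$. Since $p_0=1$, the form $\mathcal E$ is positive definite on functions modulo constants. Jensen's inequality and admissibility give

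$$\|f-Pf\|^2\le\mathcal E(f),\qquad\|Pf\|^2\le2\|f\|^2,\qquad e_j(Pf)\le12\,\mathcal E(f). \tag{8}$$

For the third bound, write $Pf(x)-Pf(y)$ as the sum of $Pf(x)-f(x)$, $f(x)-f(y)$ and $f(y)-Pf(y)$.

**Step 1. Oscillation.** Fix $x$. Draw $y_j$ from $p(x,\cdot)\mu$, and for $i=j,\dots,1$ draw $y_{i-1}$ from $p_{i-1}(y_i,\cdot)\mu$. The point $y_i$ has density at most $2^i$, and $y_0$ has law $\mu$. Hence

$$|Pf(x)-\mu(f)|\le\sum_{i=1}^j\sqrt{2^ie_{i-1}(f)}\le\Big(\sum_{i=1}^j2^{\,i+(1-\theta)(j-i+1)}\Big)^{1/2}\mathcal E(f)^{1/2}.$$

The sum in parentheses is at most $Cn$. So for all $x$, $y$ and $f$,

$$(Pf(x)-Pf(y))^2\le Cn\,\mathcal E(f). \tag{9}$$

**Step 2. Choosing centers.** Define

$$G_z(f)=\sum_y\mu(y)p(z,y)\,(Pf(y)-Pf(z))^2.$$

Draw $z_1,\dots,z_m$ independently from $\mu$ and consider two families of forms.

- The forms $Pf(z_s)^2/m$ have total expectation $\|Pf\|^2\le2\|f\|^2$. Their traces relative to $2\|f\|^2$ are at most $n/m$, because $\|p(z,\cdot)\|^2\le n$.
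- The forms $G_{z_s}/m$, on functions modulo constants, have total expectation $e_j(Pf)\le12\mathcal E(f)$. Their traces relative to $12\mathcal E$ are at most $Cn/m$, by (9).

Let $m$ be a sufficiently large constant multiple of $n$ and apply Lemma 11. Since $\|Pf\|^2\ge\frac34\|f\|^2-3\|f-Pf\|^2$, we obtain centers such that, for all $f$,

$$\frac14\|f\|^2-3\mathcal E(f)\le\frac1m\sum_sPf(z_s)^2\le3\|f\|^2,\qquad\frac1m\sum_sG_{z_s}(f)\le15\,\mathcal E(f). \tag{10}$$

**Step 3. Removing overlaps.** Start with the function $b=0$ and process $s=1,\dots,m$. Let $U_s$ be the set where currently $b<1$. If $P\mathbf 1_{U_s}(z_s)\ge1/2$, *keep* $s$ and add

$$b_s(y)=p(z_s,y)\,\mathbf 1_{U_s}(y)/n$$

to $b$. Otherwise *discard* $s$.

At the end $b\le2$, and every kept $s$ has $1/(2n)\le\mu(b_s)\le1/n$. By (8) and (10),

$$\sum_{s\text{ kept}}\mu\big(b_s\,(f-Pf(z_s))^2\big)\le4\|f-Pf\|^2+\frac2n\sum_sG_{z_s}(f)\le C\mathcal E(f). \tag{11}$$

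We claim that, for a constant $C_2$ depending only on $\theta$,

$$\|f\|^2\le C_2\big(\mu(bf^2)+\mathcal E(f)\big)\qquad\text{for all } f. \tag{12}$$

By the lower bound in (10), it suffices to bound $\frac1m\sum_sPf(z_s)^2$ by a multiple of the right-hand side. For a kept index,

$$\frac{Pf(z_s)^2}{2n}\le2\mu(b_sf^2)+2\mu\big(b_s\,(f-Pf(z_s))^2\big).$$

Summing and using (11) handles the kept indices.

Let $\Omega$ be the set where the final $b$ is at least $1$. A discarded index has $P\mathbf 1_\Omega(z_s)>1/2$, so

$$\tfrac12|Pf(z_s)|\le P\big(\mathbf 1_\Omega|Pf|\big)(z_s)+G_{z_s}(f)^{1/2}.$$

Square this inequality and sum it. The upper bounds in (10), applied to $\mathbf 1_\Omega|Pf|$ and to $f$, give

$$\frac1m\sum_{s\text{ discarded}}Pf(z_s)^2\le C\|\mathbf 1_\Omega Pf\|^2+C\mathcal E(f)\le C\|\mathbf 1_\Omega f\|^2+C\mathcal E(f).$$

Since $\|\mathbf 1_\Omega f\|^2\le\mu(bf^2)$, this proves (12).

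**Step 4. A fractional partition.** Write $\mathcal E(f)=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2$ with $c_{xy}\ge0$. Build a network with capacity $\mu(x)$ from a source to each $x$, capacity $C_2c_{xy}$ on each undirected edge, and capacity $C_2\mu(y)b(y)$ from each $y$ to a sink. By (12), a cut with $S\subseteq V$ on the source side has capacity

$$1-\mu(S)+C_2\,\mathcal E(\mathbf 1_S)+C_2\,\mu(b\mathbf 1_S)\ge1.$$

So there is a flow of value $1$. Decomposing it into paths gives a random pair $(x,y)$ with $x\sim\mu$ and

$$\Pr[y=v]\le C_2\mu(v)b(v),\qquad\Pr[l(x)\ne l(y)]\le C_2\mathcal E(l)$$

for every labeling $l$. The second bound holds because a path with differently labeled ends must use an edge of the cut defined by $l$.

Now reset $y=x$ with probability $b(x)/2$. Then choose a kept index $\sigma$, taking $\sigma=s$ with probability $b_s(y)/b(y)$. The disagreement bound still holds, and

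$$\tfrac12\,\mu(v)b_s(v)\le\Pr[y=v,\ \sigma=s]\le(C_2+1)\,\mu(v)b_s(v).$$

Hence $\pi_s:=\Pr[\sigma=s]$ lies in $[1/(4n),C/n]$. Together with (11), these bounds also give

$$\mathbf E\big(l(x)-Pl(z_\sigma)\big)^2\le C\mathcal E(l). \tag{13}$$

**Step 5. Rounding.** Independently for each $v\in V$, draw $\sigma_v$ from the law of $\sigma$ given $x=v$. Again consider two families of forms.

- On functions $g$ of the kept indices, take $\mu(v)g(\sigma_v)^2$. Their total expectation is $\sum_s\pi_sg(s)^2$, and their traces relative to it are at most $4\eta$.
- On functions modulo constants, take $H_v(f)=\mu(v)(Pf(v)-Pf(z_{\sigma_v}))^2$. Their traces relative to $\mathcal E+\sum_v\mathbf EH_v$ are at most $C\eta$, by (9).

The constants so far do not depend on $\eta$. Choose $\eta$ small enough for Lemma 11, fix the outcome it provides, and let $Q$ have the cells $\{v:\sigma_v=s\}$.

Taking $g$ to be the indicator of $s$ shows that this cell has mass between $\frac34\pi_s$ and $\frac54\pi_s$. This is the required mass bound.

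For a labeling $l$, inequalities (8) and (13) give $\sum_v\mathbf EH_v(l)\le C\mathcal E(l)$. The chosen outcome therefore has $\sum_vH_v(l)\le C\mathcal E(l)$, and by (8) once more,

$$\sum_v\mu(v)\big(l(v)-Pl(z_{\sigma_v})\big)^2\le C\mathcal E(l).$$

Label the cell of $s$ by rounding $Pl(z_s)$ to $0$ or $1$. Every mislabeled point $v$ contributes at least $\mu(v)/4$ to the left-hand side. Thus $\mathrm{imp}_Q(l)\le C\mathcal E(l)$. ■

## Appendix C. Nearest Neighbor

### C.1. Proof of Theorem 7

Statement 3 implies statement 4 by (7), and statement 4 is a special case of statement 1. Statement 1 implies statement 2 because the average error of a neighbor rule on the list is $\mathbf E\rho(x,x_I)\ge\mathbf E\min_i\rho(x,x_i)$.

Assume statement 2 and fix $n$. The transition densities bounded by $n$ form a convex, weakly compact subset of $L^2(D\otimes D)$. The error on each labeling is a continuous linear function on this set.

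For any rational weights on a finite subfamily of $\mathcal F$, Nearest Neighbor in the corresponding $\rho$ provides a density with weighted error at most $Bn^{-a}$. By continuity and compactness, such a density exists for all weights. The minimax theorem then gives one density with error at most $Bn^{-a}$ on every member of the subfamily. By the finite intersection property, one density works for all of $\mathcal F$.

The proof of Theorem 4 uses only such densities. With $\theta=\min\{a,1-a\}/2$, inequality (3) gives statement 3. ■

### C.2. Proof of Corollary 8

We use the packing lemma of Haussler (1995), in the form given in Chapter 5 of Matoušek (1999). If a set system on $T$ elements has shatter function at most $cm^d$, then any subfamily with pairwise Hamming distances greater than $\tau T$ has $O_{c,d}(\tau^{-d})$ members.

Apply it to the vectors $(l_1(x),\dots,l_T(x))$. It shows that $\mathcal X$ splits into $O(\tau^{-d})$ sets of $\rho$-diameter at most $\tau$. A set of mass $q$ contains the test point and no training point with probability $q(1-q)^n\le1/n$. Therefore

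$$\mathbf E\min_i\rho(x,x_i)\le\int_0^1\min\{1,O(\tau^{-d}/n)\}\,d\tau=O_{c,d}(n^{-1/d}),$$

and Theorem 7 applies. Finally, the dual of a class of finite VC dimension has finite VC dimension (Assouad, 1983), so the last claim follows from Sauer's lemma. ■

### C.3. Proof of Theorem 9

**Example 1.** Split $[0,1]$ into blocks $X_j$ of mass $2^{-j}$, $j\ge1$. Let $\mathcal F$ consist of all labelings that are constant on each block. Selecting a point from the test point's own block, whenever there is one, gives error at most $\sum_j2^{-j}(1-2^{-j})^n=O(1/n)$.

Fix a uniform feature and a block with $2^{-j}\ge\lambda$. Put $f(t)=\Pr[x\in X_j\mid\xi=t]$. We claim that

$$\iint_{|t-t'|<\lambda}f(t)(1-f(t'))\,dt\,dt'\ge\lambda^2/4.$$

The average of $f$ over a window of length $\lambda$ is continuous in the position of the window. If it equals $1/2$ somewhere, that window proves the claim. If it is always below $1/2$, the integral is at least $2^{-j}\lambda/2$. If it is always above $1/2$, the integral is at least $(1-2^{-j})\lambda/2$.

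Label the blocks by independent fair coins. Then $\mathbf E\,\Phi_l(\lambda,\xi)\ge\lambda^2\lfloor\log_2(1/\lambda)\rfloor/8$. No bound $B\lambda^2$ can therefore hold for all $l$ and $\lambda$.

**Example 2.** Let $\mathcal F$ consist of all labelings with $\Phi_l(s,\xi)\le s^{1+a}$ for all $s$, where $\xi(x,u)=x$. Given the cover, suppose that $k$ of its sets have positive mass. Choose $k$ intervals such that each of these sets meets one of the intervals in positive mass. Their total length $\tau$ can be made arbitrarily small.

Let $l$ be the indicator of their union. Then

$$\Phi_l(s,\xi)\le\min\{2ks^2,\,4\tau s\}\le(2k)^a(4\tau)^{1-a}s^{1+a},$$

so $l\in\mathcal F$ for small $\tau$. For small $\tau$, each of the $k$ sets also contains both labels with positive mass. Hence almost every point has a positive mass of the opposite label within distance $\lambda$. ■
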